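\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diam}{diam}

\title{A short convergence proof for forward-backward multigrid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
    We give a short proof of the sublinear convergence theorem of Guerra and Valkonen for forward-backward multigrid.
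    Two substitutions into the standard one-step inequality show that the reciprocal of the optimality gap grows by at least a constant on each iteration.
    No coarse-grid descent estimate, auxiliary point, or lemma on recursive sequences is needed.
    The proof also gains a factor of four in the bound and doubles the range of step lengths.
\end{abstract}

\section{Introduction}

Let $X$ be a real Hilbert space. We are concerned with the problem
\begin{equation}
    \label{eq:problem}
    \min_{x \in X}~ J(x) := F(x) + G(x)
\end{equation}
for convex $F$ and $G$, of which only $F$ has to be smooth, with $L$-Lipschitz gradient.
Building on \cite{nash,parpas,mgprox}, Guerra and Valkonen \cite{gv} solve \eqref{eq:problem} by \emph{forward-backward multigrid} (FBMG).
This method moves the iterate $x^k$ to a point $z^k$ by a coarse-grid correction, and from there takes a forward-backward step of length $\tau$.
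Write $\Delta_k := J(x^k) - \min J$, and let $\varepsilon<\infty$ be the diameter of the sublevel set of $x^0$.
Their main result \cite[Theorem 3.2]{gv} states for $\tau \in (0,1/L)$ and $k \ge 1$ that
\begin{equation}
    \label{eq:original}
    \Delta_{k+1} \le \frac{1}{k}\max\{4C, \Delta_0\}
    \quad\text{with}\quad
    C := \frac{2\varepsilon^2}{\tau(2-\tau L)}.
\end{equation}
The textbook proof for forward-backward splitting, which telescopes squared distances to a minimiser, does not apply, as a correction may increase that distance.
The primal-dual sequel \cite{gv-pd} controls this increase, but changes the line search to do so.

For gradient descent, one can instead telescope $1/\Delta_k$; see \cite[Theorem 2.1.14]{nesterov-book}.
That argument bounds the gap \emph{before} a step by $\varepsilon/\tau$ times the distance moved.
For nonsmooth $G$, however, this only bounds the gap \emph{after} the step.
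We know of three ways around the difficulty.
The first, taken in \cite{gv} following \cite{mgprox}, settles for the implicit recursion $\Delta_{k+1}^2 \le C(\Delta_k - \Delta_{k+1})$, and solves it with a separate lemma \cite[Lemma 4]{imro}.
The second, due to Bredies and Lorenz \cite[Proposition 2]{bredies-lorenz}, recovers an explicit recursion through an auxiliary descent functional and further estimates, with a constant that depends on $\Delta_0$.
The third, and the shortest that we know, is Nesterov's \cite[Theorem 4]{nesterov-composite}.
It compares the new iterate with a variable point on a segment ending at a minimiser, selects that point, and solves the resulting recursion.
See also \cite[Section 3]{stella} for an $O(1/k)$ rate with interleaved steps.

We show that none of these detours is necessary.
If we keep the quadratic term of the usual one-step inequality, we obtain a number between $\Delta_{k+1}$ and $\Delta_k$ that does satisfy the missing bound.
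The reciprocals then telescope directly.
In Section~\ref{sec:fb} we prove in this way that $\Delta_k \le C/k$ for all $\tau \in (0,2/L)$, which implies \eqref{eq:original}.
Before that, in Section~\ref{sec:coarse}, we replace the coarse-grid analysis of \cite[Section 2.2]{gv} by the observation that the Armijo test on a convex function forces non-increase along \emph{any} direction.
Section~\ref{sec:tv}, on which the proof does not depend, discusses total variation and the interpretation of that test.

The one-step inequality is the gradient mapping inequality of \cite[Theorem 2.2.7]{nesterov-book}, in the composite form of \cite[Lemma 2.3]{fista} with a general step length.
Summing reciprocals is classical, and the observation on the Armijo test may well be folklore.
Our contribution is the direct passage \eqref{eq:two}--\eqref{eq:chain} from the one-step inequality to the reciprocals, which we have not seen elsewhere.

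\paragraph{Notation}

We denote by $\partial G$ the convex subdifferential, by $\delta_A$ the indicator function of a set $A$, and by $B(x,\alpha)$ a closed ball.
If $J(x)<\infty$, the directional derivative is $J'(x;d) := \lim_{t \searrow 0}\,[J(x+td)-J(x)]/t \in [-\infty,\infty]$.
We use two textbook facts; see, e.g., \cite{clason-valkonen}.
First, for proper, convex, and lower semicontinuous $G$, the point $p=\prox_{\tau G}(v)$ exists and satisfies $(v-p)/\tau \in \partial G(p)$.
Second, if $\nabla F$ is $L$-Lipschitz, the \emph{descent inequality} $F(x) \le F(z) + \iprod{\nabla F(z)}{x-z} + \frac{L}{2}\norm{x-z}^2$ holds for all $x,z \in X$.
Numbered references to \cite{gv} are to its arXiv version.

\section{The coarse correction}
\label{sec:coarse}

We recall how FBMG forms its search direction, and then prove the only property of the correction that we need: it does not increase $J$.

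\subsection{The coarse-grid direction}

The coarse grid is a Hilbert space $X_H$, linked to $X$ by bounded linear operators $I_h^H: X \to X_H$ and $I_H^h: X_H \to X$ with $(I_h^H)^* = \mu I_H^h$ for some $\mu>0$.
One fixes a convex $F_H: X_H \to \R$ with $L_H$-Lipschitz gradient, a step length $\tau_H \in (0,2/L_H)$, and a number of steps $m$.
At the fine iterate $x^k$, one picks $\zeta^{k,0} \in X_H$ and a proper, convex, and lower semicontinuous $G_H^k$ subject to the \emph{nonsmooth coherence condition} of \cite{gv},
\begin{equation}
    \label{eq:coherence}
    I_h^H \partial G(x^k) \subset \partial G_H^k(\zeta^{k,0}).
\end{equation}
With $w_H^k := I_h^H \nabla F(x^k) - \nabla F_H(\zeta^{k,0})$, the direction $d^k$ is given by
\begin{equation}
    \label{eq:direction}
    \begin{aligned}
        \zeta^{k,j+1} &:= \prox_{\tau_H G_H^k}\bigl(\zeta^{k,j} - \tau_H[\nabla F_H(\zeta^{k,j}) + w_H^k]\bigr)
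        \quad (j=0,\ldots,m-1),
        \\
        d^k &:= I_H^h(\zeta^{k,m}-\zeta^{k,0}).
    \end{aligned}
\end{equation}

\subsection{Line search and monotonicity}

Fix $\kappa \in (0,1)$.
At a point $x$ with $J(x)<\infty$, the line search along $d$ always \emph{accepts} $\theta=0$. It accepts $\theta>0$ if
\begin{equation}
    \label{eq:armijo}
    J(x+\theta d) \le J(x) + \kappa\theta J'(x;d) < \infty.
\end{equation}
The last inequality only says that ``$\infty \le \infty$'' does not count as sufficient decrease.
This is implicit in \cite{gv}, and \eqref{eq:original} would be false otherwise; see Section~\ref{sec:tangent}.

\begin{lemma}
    \label{lemma:armijo}
    Let $J: X \to (-\infty,\infty]$ be convex, $J(x)<\infty$, and $d \in X$ arbitrary.
    If $\theta$ is accepted, then $J(x+\theta d) \le J(x)$.
\end{lemma}

\begin{proof}
    We may assume $\theta>0$. By \eqref{eq:armijo}, $s := J(x+\theta d)-J(x)$ is finite.
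    Convexity gives $\theta J'(x;d) \le s$, so \eqref{eq:armijo} yields $s \le \kappa s$.
    As $\kappa<1$, it follows that $s \le 0$.
\end{proof}

\section{Forward-backward multigrid}
\label{sec:fb}

We can now state the full method and prove its rate of convergence.

\subsection{Algorithm}

Algorithm~\ref{alg:fbmg} is \cite[Algorithm 3.1]{gv}.\footnote{The listing in \cite{gv} has $+\nabla F$ for $-\tau\nabla F$ in the fine step, and starts the coarse loop at $j=1$. We correct these misprints according to the formulas in the text of that paper.}
The trigger condition is arbitrary.
The line search can always be completed, since $\theta_k=0$ is allowed.

\begin{algorithm}[ht]
    \caption{FBMG of Guerra and Valkonen}
    \label{alg:fbmg}
    \begin{algorithmic}[1]
        \Require $x^0 \in X$, $\tau>0$, $\kappa \in (0,1)$, the coarse data of Section~\ref{sec:coarse}, and a trigger condition.
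        \For{$k=0,1,2,\ldots$}
            \If{the trigger condition holds}
                \State Form $d^k$ by \eqref{eq:direction}.
                \State $z^k := x^k + \theta_k d^k$ for some $\theta_k \ge 0$ accepted at $x^k$ along $d^k$.
            \Else
                \State $z^k := x^k$.
            \EndIf
            \State $x^{k+1} := \prox_{\tau G}(z^k - \tau \nabla F(z^k))$.
        \EndFor
    \end{algorithmic}
\end{algorithm}

\subsection{Convergence}

\begin{assumption}
    \label{ass:fine}
    The function $F: X \to \R$ is convex and has an $L$-Lipschitz gradient, while $G: X \to (-\infty,\infty]$ is proper, convex, and lower semicontinuous.
    Moreover, $\tau \in (0,2/L)$.
\end{assumption}

\begin{theorem}[Sublinear convergence]
    \label{thm:main}
    Under Assumption~\ref{ass:fine}, let $0 \in \partial J(x^*)$, and let $x^0 \in X$ satisfy
    $\varepsilon := \diam\{x \in X \mid J(x) \le J(x^0)\} < \infty$.
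    Then the iterates of Algorithm~\ref{alg:fbmg} satisfy
    \[
        J(x^k) - J(x^*) \le \frac{C}{k}
        \quad\text{for all } k \ge 1,
        \quad\text{where}\quad
        C = \frac{2\varepsilon^2}{\tau(2-\tau L)}.
    \]
    In particular, \eqref{eq:original} holds.
\end{theorem}

\begin{proof}
    Set $c := \tau - L\tau^2/2 > 0$, so that $C=\varepsilon^2/c$.
    As $J$ is proper and $\varepsilon<\infty$, we have $J(x^0)<\infty$.
    Suppose $J(x^k) \le J(x^0)$, as is the case for $k=0$.
    By Lemma~\ref{lemma:armijo}, $J(z^k) \le J(x^k)$, hence also $\norm{z^k-x^*} \le \varepsilon$.

    Write $x^{k+1} = z^k - \tau g$. Then $g - \nabla F(z^k) \in \partial G(x^{k+1})$.
    This inclusion, the descent inequality, and the convexity of $F$ give for every $y \in X$, respectively,
    \begin{align*}
        G(x^{k+1}) &\le G(y) + \iprod{g - \nabla F(z^k)}{x^{k+1}-y},
        \\
        F(x^{k+1}) &\le F(z^k) + \iprod{\nabla F(z^k)}{x^{k+1}-z^k} + \tfrac{1}{2}L\tau^2\norm{g}^2,
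        \\
        F(z^k) &\le F(y) + \iprod{\nabla F(z^k)}{z^k-y}.
    \end{align*}
    When we add these, the terms with $\nabla F(z^k)$ cancel, leaving
    \begin{equation}
        \label{eq:one-step}
        a := \Delta_{k+1} + c\norm{g}^2 \le J(y) - J(x^*) + \iprod{g}{z^k-y}.
    \end{equation}
    The choices $y=z^k$ and $y=x^*$ show that
    \begin{equation}
        \label{eq:two}
        a \le \Delta_k
        \quad\text{and}\quad
        a \le \varepsilon\norm{g}.
    \end{equation}
    Thus $\Delta_{k+1} \le a \le \Delta_k$, so our supposition, and with it \eqref{eq:two}, holds for every $k$.
    Whenever $\Delta_{k+1}>0$, therefore
    \begin{equation}
        \label{eq:chain}
        \frac{1}{\Delta_{k+1}} - \frac{1}{\Delta_k}
        \ge \frac{1}{\Delta_{k+1}} - \frac{1}{a}
        = \frac{c\norm{g}^2}{a\Delta_{k+1}}
        \ge \frac{c\norm{g}^2}{a^2}
        \ge \frac{c}{\varepsilon^2}
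        = \frac{1}{C}.
    \end{equation}
    If $\Delta_N>0$, summing over $k=0,\ldots,N-1$ gives $1/\Delta_N \ge N/C$.
    If $\Delta_N=0$, there is nothing to prove.
\end{proof}

\section{Total variation and ball constraints}
\label{sec:tv}

The imaging problems of \cite{gv} are solved in dual form. For an image of $n$ pixels, this means that $X=(\R^D)^n$ and $G$ is the indicator function of $B(0,\alpha)^n$, where $\alpha>0$ is the regularisation parameter.
We record the resulting rate, and then explain why such constraints call for the finiteness requirement in \eqref{eq:armijo}.

\subsection{The rate for the dual problem}

\begin{corollary}
    Let Assumption~\ref{ass:fine} hold with $G=\delta_{B(0,\alpha)^n}$, and let $x^0 \in B(0,\alpha)^n$.
    Then
    \[
        \Delta_k \le \frac{8\alpha^2 n}{\tau(2-\tau L)k}
        \quad\text{for all } k \ge 1.
    \]
\end{corollary}

\begin{proof}
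    The feasible set is compact with diameter $2\alpha\sqrt{n}$.
    Hence a minimiser exists, and Theorem~\ref{thm:main} applies with $\varepsilon^2 \le 4\alpha^2 n$.
\end{proof}

\subsection{Tangential directions}
\label{sec:tangent}

In \cite[Corollary 2.5]{gv}, the slope $J'(x^k;d^k)$ in the line search is identified with
\[
    \sigma_k := \sup_{q \in \partial G(x^k)} \iprod{q+\nabla F(x^k)}{d^k}.
\]
If the test is performed with $\sigma_k$, finiteness in \eqref{eq:armijo} is automatic.
Indeed, \eqref{eq:coherence} gives for all $q \in \partial G(x^k)$ the uniform bound
\[
    \mu\iprod{q}{d^k}
    = \iprod{I_h^H q}{\zeta^{k,m}-\zeta^{k,0}}
    \le G_H^k(\zeta^{k,m}) - G_H^k(\zeta^{k,0}) < \infty.
\]
Moreover, $\theta\sigma_k \le J(x^k+\theta d^k)-J(x^k)$ by the subgradient inequality.
Lemma~\ref{lemma:armijo} and Theorem~\ref{thm:main} therefore hold, with the same proofs, for this reading of the algorithm as well.

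The two slopes can, however, differ along a tangent to a ball.
With the true directional derivative, the finiteness requirement then cannot be dropped.

\begin{example}
    Let $X=X_H=\R^2$ with identity transfer operators, $F(x)=-x_1$, $G=\delta_{B(0,5)}$, and $F_H=0$.
    Take $L=L_H=1/25$, $\tau=6$, $\tau_H=25$, and $m=1$.
    At $x^k=\zeta^{k,0}=(4,3)$, let $G_H^k$ be the indicator function of the half-plane $\{\zeta \mid \iprod{\zeta}{x^k} \le 25\}$.
    Then \eqref{eq:coherence} holds, and \eqref{eq:direction} produces the tangent $d^k=(9,-12)$.
    Thus $\sigma_k=-9$, whereas $J'(x^k;d^k)=\infty$.
    If the test accepted ``$\infty \le \infty$'', we could take $\theta_k=2$, which gives $z^k=(22,-21)$ and $x^{k+1}=(4,-3)$.
    By symmetry, the iterates could then alternate between $(4,\pm 3)$, with $\Delta_k=1$ throughout.
\end{example}

In this example no $\theta>0$ is feasible, so the existence of a strictly decreasing step, asserted in \cite[Theorem 2.6]{gv}, requires an additional hypothesis.
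Our proof does not use that assertion: the test \eqref{eq:armijo} simply returns $\theta_k=0$.

\subsection{Conclusions}

The whole proof consists of Lemma~\ref{lemma:armijo} and \eqref{eq:one-step}--\eqref{eq:chain}.
Compared to \cite{gv}, it omits the three coarse-grid results, the estimates on differences of squared distances, and the sequence lemma of \cite{imro}.

Nesterov's argument \cite{nesterov-composite} also adapts to FBMG once Lemma~\ref{lemma:armijo} is available.
It needs monotonicity and a one-step inequality, just as ours does; for $\tau \le 1/L$, the latter reads $J(x^{k+1}) \le J(y) + \norm{y-z^k}^2/(2\tau)$.
It then introduces the points $y=(1-t)z^k+tx^*$, and uses convexity once more to obtain
\[
    \Delta_{k+1} \le (1-t)\Delta_k + \frac{t^2\varepsilon^2}{2\tau}
    \quad (0 \le t \le 1).
\]
This family of recursions remains to be solved.
One either minimises over $t$, distinguishing whether the constraint $t \le 1$ is active, and only then passes to reciprocals; or one guesses the schedule $t=2/(k+2)$ and verifies $\Delta_k \le 2\varepsilon^2/(\tau(k+2))$ by induction, as for the Frank--Wolfe method \cite{jaggi}.
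In our proof, the substitution $y=x^*$ and the single line \eqref{eq:chain} replace all of these steps.
There is no parameter to choose, and the argument covers every $\tau<2/L$.
Since it only asks of the correction that $J(z^k) \le J(x^k)$, it also applies unchanged to inexact coarse solvers and to any number of grid levels.

\begin{thebibliography}{99}

\bibitem{mgprox}
A.~Ang, H.~De~Sterck, and S.~Vavasis, MGProx: A nonsmooth multigrid proximal gradient method with adaptive restriction for strongly convex optimization, \emph{SIAM J. Optim.} 34 (2024), 2788--2820.

\bibitem{fista}
A.~Beck and M.~Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, \emph{SIAM J. Imaging Sci.} 2 (2009), 183--202.

\bibitem{bredies-lorenz}
K.~Bredies and D.\,A.~Lorenz, Linear convergence of iterative soft-thresholding, \emph{J. Fourier Anal. Appl.} 14 (2008), 813--837, arXiv:0709.1598.

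\bibitem{clason-valkonen}
C.~Clason and T.~Valkonen, \emph{Introduction to Nonsmooth Analysis and Optimization}, 2020, arXiv:2001.00216.

\bibitem{gv}
F.~Guerra and T.~Valkonen, Multigrid methods for total variation, 2025, arXiv:2502.18659.

\bibitem{gv-pd}
F.~Guerra and T.~Valkonen, Primal-dual multigrid methods for nonsmooth optimization, 2026, arXiv:2608.04848.

\bibitem{jaggi}
M.~Jaggi, Revisiting Frank--Wolfe: Projection-free sparse convex optimization, in \emph{Proceedings of the 30th International Conference on Machine Learning}, 2013, 427--435.

\bibitem{imro}
S.~Karimi and S.~Vavasis, IMRO: A proximal quasi-Newton method for solving $\ell_1$-regularized least squares problems, \emph{SIAM J. Optim.} 27 (2017), 583--615.

\bibitem{nash}
S.\,G.~Nash, A multigrid approach to discretized optimization problems, \emph{Optim. Methods Softw.} 14 (2000), 99--116.

\bibitem{nesterov-book}
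Yu.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}, Kluwer, 2004.

\bibitem{nesterov-composite}
Yu.~Nesterov, Gradient methods for minimizing composite functions, \emph{Math. Program.} 140 (2013), 125--161.

\bibitem{parpas}
P.~Parpas, A multilevel proximal gradient algorithm for a class of composite optimization problems, \emph{SIAM J. Sci. Comput.} 39 (2017), S681--S701.

\bibitem{stella}
L.~Stella, A.~Themelis, and P.~Patrinos, Forward-backward quasi-Newton methods for nonsmooth optimization problems, \emph{Comput. Optim. Appl.} 67 (2017), 443--487, arXiv:1604.08096.

\end{thebibliography}

\end{document}
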